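# ADMISSIBILITY AND INADMISSIBILITY OF ONE-SIDED MULTIPLE t-TESTS

Claude

*Autonomous unpublished manuscript*

Multiple comparisons in the normal linear model are ordinarily made with $t$ statistics that share one estimate of the error variance. Cohen and Sackrowitz [*Ann. Statist.* **33** (2005) 126–144] studied the admissibility of single-step, step-down and step-up procedures for $k$ one-sided hypotheses when the covariance matrix is completely known. Here the covariance matrix is $\sigma^2\Sigma$, with $\Sigma$ known and positive definite and $\sigma$ unknown. Each false rejection costs 1, each false acceptance costs $b>0$, and critical values are positive. For every $\Sigma$, every $b$ and any number of error degrees of freedom, we prove the following.

(i) For the composite hypotheses $\mu_i\le0$, the single-step procedure with a common critical value is admissible for every $k$. This extends to linearly dependent contrasts, and so to Tukey's procedure with directional decisions.

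(ii) For the point hypotheses $\mu_i=0$, with all means nonnegative, the three procedures are inadmissible as soon as $k\ge2$. In this problem Dunnett's procedure can be beaten without raising its familywise level, although each of its tests is admissible.

(iii) For the composite hypotheses and $k\ge5$, step-down and step-up procedures with strictly increasing critical values are inadmissible. These include the Holm, Hochberg and Benjamini–Hochberg procedures at levels below $1/2$.

The better procedures are shown to exist. The size of the improvement is not estimated.

*AMS 2020 subject classifications.* 62C15, 62J15, 62F03.

*Key words and phrases.* Additive loss, admissibility, Dunnett's procedure, finite action problem, step-down procedure, step-up procedure, Tukey's procedure, unknown variance.

## 1. Introduction.

Lehmann (1957) proposed judging a multiple test by the sum of the losses from its component decisions. He showed that combining best unbiased tests, at levels matched to the losses, gives minimum risk among unbiased procedures. Other optimality properties of multiple $t$-tests were found by Spjøtvoll (1972) and Gupta and Miescke (1984), and Waller and Duncan (1969) derived Bayes rules for a linear additive loss. These results do not say whether the procedures in everyday use are admissible among all procedures.

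Cohen and Sackrowitz (2005a), hereafter CS, took up that question for one-sided hypotheses and a known covariance matrix. When all variances are equal and all correlations equal $\rho\ge-1/b$, they proved the single-step procedure admissible for both point and composite null hypotheses. They proved step-down and step-up admissible for two composite hypotheses with independent statistics and $b=1$.

Cohen and Sackrowitz (2005b) then showed that step-up is inadmissible for point hypotheses. Cohen and Sackrowitz (2007) extended this to several models with $t$ statistics, including comparisons with a control. Much of the later theory concerns the admissibility of each test separately; see Cohen and Sackrowitz (2008) and Ghosh and Chakrabarti (2026). The latter authors emphasize that this leaves open admissibility for the summed loss, where a gain on one hypothesis may pay for a loss on another.

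We treat the summed loss when the variance is estimated, as it is in the procedures of Dunnett (1955) and Tukey. The correlation matrix is known and positive definite, and critical values are positive. The correlations, the degrees of freedom and the cost ratio $b$ are otherwise arbitrary.

RESULT 1.1. For composite null hypotheses, the single-step procedure with a common critical value is admissible for every $k$.

RESULT 1.2. For point null hypotheses with nonnegative means and $k\ge2$, the single-step, step-down and step-up procedures are inadmissible.

RESULT 1.3. For composite null hypotheses and $k\ge5$, the step-down and step-up procedures with strictly increasing critical values are inadmissible.

Estimating the variance therefore separates the two problems covered by the single-step theorem of CS. In one the conclusion holds with no condition on the correlations. In the other it fails for all correlations. The step-up part of Result 1.2 was known in the models of Cohen and Sackrowitz (2007). To our knowledge the remaining statements are new.

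Section 2 sets out the models and Section 3 the procedures. The theorems are stated in Sections 4 and 5 and proved in the Appendix.

## 2. Models and preliminaries.

2.1. *Models.* We observe independent
$$
Z\sim N_k(\mu,\sigma^2\Sigma),\qquad S^2\sim\sigma^2\chi^2_\nu. \tag{2.1}
$$
Here $\nu\ge1$, $\sigma>0$ is unknown, and $\Sigma=(\rho_{ij})$ is known and positive definite with unit diagonal. Put $t_i=Z_i/S$, so that $\sqrt\nu\,t_i$ is the usual $t$ statistic. The point null problem is
$$
H_i:\mu_i=0\ \text{ against }\ \mu_i>0,\qquad \mu\in[0,\infty)^k, \tag{2.2}
$$
and the composite null problem is
$$
H_i:\mu_i\le0\ \text{ against }\ \mu_i>0,\qquad \mu\in\mathbb R^k. \tag{2.3}
$$
Problem (2.2) arises when treatments known to be no worse than a control are compared with it.

Our admissibility theorem holds in a wider model, the canonical form of the linear model. Let $u_1,\dots,u_k$ be any unit vectors in $\mathbb R^d$. We observe $S$ as above and, independently,
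$$
X\sim N_d(\xi,\sigma^2I),\quad \xi\in\mathbb R^d,\qquad\text{and set}\quad Z_i=u_i'X,\quad \mu_i=u_i'\xi. \tag{2.4}
$$
The $u_i$ may be linearly dependent. Model (2.1) is the case in which they form a basis.

2.2. *Preliminaries.* The loss is the number of false rejections plus $b$ times the number of false acceptances, where $b>0$. Randomized procedures are allowed. The risk $R$ depends on a procedure only through $\psi=(\psi_1,\dots,\psi_k)$, where $\psi_i$ is the probability of rejecting $H_i$ given the data. Let $\ell(x)=b$ for $x>0$ and $\ell(x)=-1$ for $x\le0$. Then
$$
R(\psi)-R(\psi^*)=\sum_{i=1}^k\ell(\mu_i)\,E(\psi_i^*-\psi_i). \tag{2.5}
$$
We call $\psi$ inadmissible if some $\psi^*$ makes (2.5) nonnegative at all parameter points and positive at one or more.

We write FWE for the familywise error rate, FDR for the false discovery rate and $e_i$ for the $i$th coordinate vector.

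## 3. Some studentized procedures.

3.1. *Single-step.* Let $c_1,\dots,c_k$ be positive.

PROCEDURE 3.1. The rejected hypotheses are those with $t_i>c_i$.

The Dunnett, Tukey, Bonferroni and unprotected least significant difference procedures all use a common value $c_i=c$.

3.2. *Step-down and step-up.* Let $0<c_1<\dots<c_k$. Order the statistics as $t_{(1)}\le\dots\le t_{(k)}$ and label the hypotheses accordingly.

PROCEDURE 3.2 (Step-down). $H_{(j)}$ is rejected exactly when $t_{(l)}>c_l$ for all $l\ge j$.

PROCEDURE 3.3 (Step-up). $H_{(j)}$ is rejected exactly when $t_{(l)}>c_l$ for some $l\le j$.

Let $\alpha<1/2$. If $\sqrt\nu\,c_j$ is the upper $\alpha/j$ point of Student's distribution, these are the procedures of Holm (1979) and Hochberg (1988). Using the upper $\alpha(k-j+1)/k$ point in Procedure 3.3 gives the procedure of Benjamini and Hochberg (1995).

All three procedures satisfy the next condition with $T=0$. For the stepwise procedures one takes $c_i^*=c_k$.

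CONDITION 3.4. The procedure is a nonrandomized function of $t$, and there are constants $T\ge0$ and $c_1^*,\dots,c_k^*>0$ with the following property. For each $i$, whenever $t_j<-T$ for all $j\ne i$, those $H_j$ are accepted and $H_i$ is rejected exactly when $t_i>c_i^*$.

## 4. Properties of single-step.

THEOREM 4.1. *In model* (2.4), *consider the hypotheses $\mu_i\le0$, $i=1,\dots,k$. For every $b>0$ and $\nu\ge1$, Procedure* 3.1 *with a common critical value $c>0$ is admissible. Any procedure whose risk is nowhere larger has the same test functions almost everywhere. In particular, this holds for problem* (2.3) *with any $k$ and $\Sigma$.*

The proof is in Appendix A.1.

Including both $u$ and $-u$ in the family gives a two-sided test with a directional decision. Claiming a direction for a zero effect then costs 1, making no claim about a nonzero effect costs $b$, and claiming the wrong direction costs $1+b$. Theorem 4.1 shows that Tukey's procedure for all pairwise comparisons is admissible for this loss, as is its Tukey–Kramer version.

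REMARK 4.2. The proof uses the normal priors by which Kiefer and Schwartz (1965) remove nuisance means. For $b<1$ we modify these priors, and the resulting integrals may diverge near $S=0$. We overcome this by first showing that a competitor agrees with the single-step procedure wherever $S$ is relatively small. That step is an induction whose base case is the argument of Stein (1956).

For point null hypotheses the conclusion is reversed.

THEOREM 4.3. *Consider problem* (2.2) *with $k\ge2$ and any $\Sigma$ and $\nu$. Let $\psi$ satisfy Condition* 3.4 *and let $\varepsilon>0$. There is a scale invariant randomized procedure $\psi^*$ such that, on replacing $\psi$ by $\psi^*$:*

(a) *the expected number of correct rejections increases by an amount $\Delta(\mu,\sigma)$, which is positive for every $\mu\ne0$ and zero at $\mu=0$;*

(b) *the expected number of false rejections, the FWE and the FDR each change by at most $\varepsilon\Delta(\mu,\sigma)$ in absolute value.*

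*Taking $\varepsilon<b$ shows that $\psi$ is inadmissible for every $b>0$.*

COROLLARY 4.4. *In problem* (2.2) *with $k\ge2$, for every $b>0$ there is a procedure that has the same maximum FWE as Procedure* 3.1, *the same risk at $\mu=0$, and smaller risk at every $\mu\ne0$.*

Both proofs are in Appendix A.2.

Each component of Procedure 3.1 is uniformly most powerful unbiased in problem (2.2), and hence admissible. For equally replicated treatments, the known variance version of Dunnett's procedure is also admissible, by Theorem 4.1 of CS. The inadmissibility thus comes from sharing an estimated variance among several decisions. Informally, when $\mu_j\ge0$ a negative $Z_j$ carries information about $\sigma$ that the other tests ignore. This recalls the use of a sample mean to improve a variance estimate in Stein (1964).

## 5. Properties of step-down and step-up.

The first statement is a special case of Theorem 4.3.

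THEOREM 5.1. *In problem* (2.2) *with $k\ge2$, Procedures* 3.2 *and* 3.3 *are inadmissible for all $\Sigma$, $\nu$ and $b$.*

Composite hypotheses need a different construction, because the improvement must hold in all $2^k$ orthants. It uses the corners that stepping creates in the rejection regions.

THEOREM 5.2. *In problem* (2.3) *with $k\ge5$, Procedures* 3.2 *and* 3.3 *are inadmissible for all $\Sigma$, $\nu$ and $b$.*

The proof is in Appendix A.3.

The results are summarized below. Each entry holds for all $\Sigma$, $\nu$ and $b$.

| | Point nulls (2.2) | Composite nulls (2.3) |
|---|---|---|
| Single-step, common $c$ | inadmissible for $k\ge2$ | admissible for all $k$ |
| Step-down | inadmissible for $k\ge2$ | inadmissible for $k\ge5$ |
| Step-up | inadmissible for $k\ge2$ | inadmissible for $k\ge5$ |

For problem (2.3) we do not settle the stepwise procedures when $2\le k\le4$, or the single-step procedure with unequal critical values.

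## APPENDIX

**A.1. Proof of Theorem 4.1.** Let $\psi$ be the single-step procedure, and suppose that the risk of $\psi^*$ is nowhere larger. Put $D=\psi^*-\psi$, $z_i=u_i'x$, $t_i=z_i/s$, and $dm=s^{\nu-1}dx\,ds$ on $\mathbb R^d\times(0,\infty)$. Then $|D_i|\le1$, and (2.5) gives
$$
\sum_i\ell(u_i'\xi)\int D_i\,e^{-\lambda(|x-\xi|^2+s^2)/2}\,dm\ge0\qquad(\xi\in\mathbb R^d,\ \lambda>0). \tag{A.1}
$$
For any strictly increasing function $g$ with $g(c)=0$,
$$
D_i\,g(t_i)=-|D_i\,g(t_i)|. \tag{A.2}
$$
We must show that $D=0$ almost everywhere.

PROOF OF THEOREM 4.1 FOR $b\ge1$. Let $dm_1=e^{-(|x|^2+s^2)/2}dm$, a finite measure. Taking $\xi=0$ and $\lambda=1$ in (A.1) gives
$$
-\sum_i\int D_i\,dm_1\ge0. \tag{A.3}
$$
Taking $\lambda=1+\eta$ and $\xi=\vartheta/\lambda$, with $\eta>0$, gives
$$
\sum_i\ell(u_i'\vartheta)\int D_i\,e^{\vartheta'x-\eta(|x|^2+s^2)/2}\,dm_1\ge0.
$$
Average this over $\vartheta\sim N_d(0,\eta I)$. The coefficient of $D_i$ becomes $\{(1+b)\Phi(z_i\sqrt\eta)-1\}e^{-\eta s^2/2}$, where $\Phi$ is the standard normal distribution function. Adding $(b-1)/2$ times (A.3), we obtain
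$$
\sum_i\int D_i\,k_b(t_i,\eta s^2)\,dm_1\ge0, \tag{A.4}
$$
where
$$
k_b(t,\eta)=(1+b)\{\Phi(t\sqrt\eta)-\tfrac12\}e^{-\eta/2}-\tfrac12(b-1)(1-e^{-\eta/2}).
$$
Define $g_\gamma(t)=\int_0^\infty k_b(t,\eta)\,\eta^{-1-\gamma}d\eta$. When finite, this is strictly increasing in $t$.

Suppose that $b>1$. For $0<\gamma<1/2$, $g_\gamma(c)$ is finite and continuous in $\gamma$. It tends to $-\infty$ as $\gamma\downarrow0$ and, since $c>0$, to $+\infty$ as $\gamma\uparrow1/2$. Choose $\gamma$ with $g_\gamma(c)=0$, and integrate (A.4) against $\eta^{-1-\gamma}d\eta$. Fubini's theorem applies, because the integral of $|k_b(t_i,\eta s^2)|$ is at most a constant times $|z_i|^{2\gamma}+s^{2\gamma}$. We get
$$
\sum_i\int D_i\,g_\gamma(t_i)\,s^{2\gamma}\,dm_1\ge0,
$$
and (A.2) yields $D=0$.

If $b=1$, take $\gamma=0$. Then $k_b(t,\eta)$ has constant sign in $\eta$, and $g_0(t_i)=2\operatorname{arcsinh}t_i$ is $m_1$-integrable. Integrating (A.4) and adding $g_0(c)$ times (A.3) gives
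$$
\sum_i\int D_i\{g_0(t_i)-g_0(c)\}\,dm_1\ge0.
$$
Again $D=0$. □

For the rest of this section $b<1$. Let $\chi_r$ be the square root of a chi-squared variable with $r>0$ degrees of freedom. The expectation $E\Phi(c\chi_r)$ is continuous in $r$, with limits $1/2$ at zero and 1 at infinity. We may therefore fix $r$ so that the strictly increasing function
$$
g(t)=(1+b)E\Phi(t\chi_r)-1
$$
vanishes at $c$.

Let $L\subset\mathbb R^d$ be a subspace of dimension $j\ge1$, and let $x_L$ denote the projection of $x$ on $L$. With $q=(r-j)/2$, define a measure on $\mathbb R^d\times(0,\infty)$ by
$$
d\Pi=|\vartheta_L|^{2q}\,\eta^{-q-1-(d-j)/2}\,e^{-|\vartheta|^2/(2\eta)}\,d\vartheta\,d\eta.
$$

LEMMA A.1. *Put $N=|x|^2+s^2$, and let $u\in L$ be a unit vector. For finite positive constants $C_1,C_2$,*
$$
\int e^{\vartheta'x-\eta N/2}d\Pi=M(x,s):=C_1(|x_L|^2+s^2)^q s^{-r}, \tag{A.5}
$$
$$
\int\ell(u'\vartheta)\,e^{\vartheta'x-\eta N/2}d\Pi=M(x,s)\,g(u'x/s), \tag{A.6}
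$$
$$
\int e^{|\vartheta|^2/(4\eta)-\eta v}d\Pi=C_2v^{-j/2}\qquad(v>0). \tag{A.7}
$$

PROOF. Put $Q=|x_L|^2+s^2$. In (A.5) and (A.6), integrate out the component of $\vartheta$ orthogonal to $L$. Up to a constant, this leaves the measure
$$
|\vartheta_L|^{2q}\eta^{-q-1}\exp\{\vartheta_L'x-|\vartheta_L|^2/(2\eta)-\eta Q/2\}\,d\vartheta_L\,d\eta.
$$
For fixed $\vartheta_L\ne0$, substitute $\eta=|\vartheta_L|^2/(Q\zeta)$. The measure becomes
$$
Q^q\zeta^{q-1}\exp\{-|\vartheta_L-\zeta x_L|^2/(2\zeta)-\zeta s^2/2\}\,d\vartheta_L\,d\zeta.
$$
Its mass is a constant times $Q^qs^{-r}$. After normalization, $\zeta s^2$ is $\chi^2_r$, and given $\zeta$ the variable $u'\vartheta_L$ is $N(\zeta u'x,\zeta)$. This proves (A.5) and (A.6).

For (A.7), substitute $\vartheta=\sqrt\eta\,w$. The integral becomes the product of $\int\eta^{j/2-1}e^{-\eta v}d\eta$ and $\int|w_L|^{r-j}e^{-|w|^2/4}dw$. The second factor is finite because $r>0$. □

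For $p\in\mathbb R^d$ define
$$
J(p)=\{i:u_i'p=0\},\qquad L(p)=\operatorname{span}\{u_i:i\in J(p)\},\qquad \delta(p)=\min_{i\notin J(p)}|u_i'p|,
$$
where an empty minimum is $\infty$. Let $B(p,a)=\{(x,s):s>0,\ |x-p|^2+s^2<a^2\}$.

LEMMA A.2. *Let $L=L(p)$, and let $a$ be finite with $0<a\le\delta(p)/\{2(1+c)\}$. Suppose that, for some $C_0$, $D=0$ almost everywhere on $B(p,a)\cap\{|x_L|>C_0s\}$. Then $D=0$ almost everywhere on $B(p,a/32)$.*

PROOF. Write $J=J(p)$, $B=B(p,a)$, $a_0=a/32$ and $N=|x-p|^2+s^2$. Note that $(x-p)_L=x_L$. For $i\notin J$, the quantity $z_i-cs$ has the sign of $u_i'p$ throughout $B$. Hence
$$
\ell(u_i'p)D_i\le-b|D_i|\quad\text{on }B\qquad(i\notin J). \tag{A.8}
$$
If $J$ is empty, (A.1) with $\xi=p$ and $\lambda=n$ gives $\sum_i\int_B|D_i|e^{-nN/2}dm=O(e^{-na^2/2})$. Letting $n\to\infty$ shows that $D=0$ on $B$.

Now let $j=\dim L\ge1$. Define
$$
\Lambda_n=\Big\{\sum_{i\in J}\ell(u_i'\vartheta)D_i+\sum_{i\notin J}\ell(u_i'p)D_i\Big\}\,e^{\vartheta'(x-p)-(\eta+n)N/2}
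$$
and $A_n=\{(\vartheta,\eta):|\vartheta|\le(\eta+n)a/4\}$. Applying (A.1) with $\lambda=\eta+n$ and $\xi=p+\vartheta/\lambda$ gives
$$
\int\Lambda_n\,dm\ge0\qquad\text{for }(\vartheta,\eta)\in A_n. \tag{A.9}
$$
Where $|x_L|\le C_0s$, the function $M$ is at most a constant times $s^{-j}$. The hypothesis and $\nu>0$ therefore give
$$
\int_B|D_i|M\,dm<\infty. \tag{A.10}
$$

We bound the integral of $|\Lambda_n|$ with respect to $\Pi\times m$ over three sets.

1. On $A_n\times B^c$, the exponent in $\Lambda_n$ is at most $-(\eta+n)N/4$. By (A.7), the integral is $O(e^{-na^2/4})$.

2. On $A_n^c\times\{a_0^2\le N<a^2\}$, the integral is $O(e^{-na_0^2/2})$, by (A.5) and (A.10).

3. On $A_n^c\times\{N<a_0^2\}$, we have $|\vartheta|>\eta a/4$ and $|\vartheta|>na/4$, so
$$
\vartheta'(x-p)-|\vartheta|^2/(4\eta)\le-|\vartheta|a/32\le-na^2/128.
$$
Since $N^{-j/2}$ is $m$-integrable on $B$, (A.7) shows that the integral is $O(e^{-na^2/128})$.

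All three bounds are $O(e^{-na_0^2/2})$. Integrating (A.9) over $A_n$, we conclude that the integral of $\Lambda_n$ over all $(\vartheta,\eta)$ and over $(x,s)\in B$ is at least $-Ce^{-na_0^2/2}$, with $C$ independent of $n$. By Lemma A.1, (A.2) and (A.8),
$$
\int_B\Big\{\sum_{i\in J}|D_i\,g(t_i)|+b\sum_{i\notin J}|D_i|\Big\}M\,e^{n(a_0^2-N)/2}\,dm\le C.
$$
Letting $n\to\infty$ gives $D=0$ almost everywhere on $\{N<a_0^2\}$. □

PROOF OF THEOREM 4.1 FOR $b<1$. Put $\kappa=1/\{64(1+c)\}$. We show by induction on $\dim L(p)$ that $D=0$ almost everywhere on $B(p,\kappa\delta(p))$. Since $\delta(0)=\infty$, the case $p=0$ is the theorem.

Let $L=L(p)$. Take $a=32\kappa\delta(p)$, or any $a>0$ if $\delta(p)=\infty$. It suffices to check the hypothesis of Lemma A.2. That hypothesis is vacuous if $L=\{0\}$.

Otherwise, for each unit vector $v\in L$ set
$$
\beta(v)=\min\{|u_i'v|:i\in J(p),\ u_i'v\ne0\}\in(0,1].
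$$
Cover the unit sphere of $L$ by finitely many open balls with centers $v$ and radii $\kappa\beta(v)/2$. Let $C_0$ be the largest value of $2/\{\kappa\beta(v)\}$ over these centers.

Suppose that $(x,s)\in B(p,a)$ and $|x_L|>C_0s$. Choose a center $v$ whose ball contains $x_L/|x_L|$, and put
$$
p^*=x-x_L+|x_L|v.
$$
For $i\in J(p)$ we have $u_i'p^*=|x_L|u_i'v$. Also $|p^*-p|=|x-p|<a$, so for $i\notin J(p)$ we have $|u_i'p^*|>a>|x_L|$. It follows that $L(p^*)\subset L\cap v^\perp$ and $\delta(p^*)\ge\beta(v)|x_L|$.

Both $|x-p^*|$ and $s$ are less than $\kappa\beta(v)|x_L|/2$. Thus $(x,s)$ lies in the open set $B(p^*,\kappa\delta(p^*))$, on which $D=0$ almost everywhere by the induction hypothesis. Countably many such sets cover $B(p,a)\cap\{|x_L|>C_0s\}$, and the induction is complete. □

**A.2. Proofs of Theorem 4.3 and Corollary 4.4.** We begin with a reduction and two lemmas, which are used again in A.3. In model (2.1) put
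$$
N=Z'\Sigma^{-1}Z+S^2,\qquad Y=\Sigma^{-1}Z/\sqrt N,\qquad \theta=\sqrt N\mu/\sigma^2.
$$
The coordinates of $\theta$ have the same signs as those of $\mu$. Given $N$, the vector $Y$ has density proportional to $e^{\theta'y}w(y)$ on $\mathcal E=\{y:y'\Sigma y<1\}$, where $w(y)=(1-y'\Sigma y)^{\nu/2-1}$. The map from $y$ to $t$ is an analytic diffeomorphism of $\mathcal E$ onto $\mathbb R^k$, with
$$
t=\frac{\Sigma y}{\sqrt{1-y'\Sigma y}},\qquad \frac{\partial t}{\partial y}=\frac{\Sigma+tt'}{\sqrt{1-y'\Sigma y}}. \tag{A.11}
$$
We regard the given nonrandomized procedure $\psi$ as a function of $y$.

A *perturbation* of $\psi_i$ is a bounded measurable function $h$ with compact support in $\mathcal E$ such that $(1-2\psi_i)h\ge0$. The perturbations form a convex cone. Write $\hat h(\theta)=\int e^{\theta'y}h(y)\,dy$, and use the same notation for transforms of measures. Given perturbations $h_1,\dots,h_k$ and a small $\omega>0$, the functions $\psi_i^*=\psi_i+\omega h_i/w$ are scale invariant tests, and
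$$
E(\psi_i^*-\psi_i\mid N)=\omega\,\hat h_i(\theta)/\hat w(\theta). \tag{A.12}
$$

Call a point $y_0$ in the closure of $\mathcal E$ *singular* for $\psi_i$ if the following holds for every connected open neighborhood $U$ of $y_0$: the only real analytic function $F$ on $U$ with $(1-2\psi_i)F\ge0$ almost everywhere on $U\cap\mathcal E$ is $F=0$.

LEMMA A.3. *Let $\mathcal M$ be a smooth analytic hypersurface through $y_0$. Suppose that every neighborhood of $y_0$ contains a point of $\mathcal M\cap\mathcal E$ near which $\psi_i$ is* 0 *on one side of $\mathcal M$ and* 1 *on the other, and also a point of $\mathcal M\cap\mathcal E$ near which $\psi_i$ is constant. Then $y_0$ is singular for $\psi_i$.*

PROOF. Use analytic coordinates in a small cube about $y_0$, with $\mathcal M=\{x_1=0\}$. If $F$ is not identically zero, then $F=x_1^nF_1$, where $n\ge0$ and $F_1$ is analytic and nonzero on a dense subset of $\mathcal M$. The sign condition forces $n$ to be odd near a point of the first kind, and even near a point of the second kind. □

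For a compact convex set $K\subset\mathbb R^k$ with nonempty interior $K^\circ$, define
$$
s_K(\theta)=\max_{y\in K}\theta'y,\qquad W(\theta)=(1+|\theta|)^{-k}e^{s_K(\theta)},\qquad V(\theta)=\min(1,|\theta|)\,W(\theta).
$$
Let $\mathcal F_K$ be the space of functions $f(\theta)=\hat\lambda_0(\theta)+\sum_{l=1}^k\theta_l\hat\lambda_l(\theta)$, where the $\lambda_l$ are finite signed measures with compact support in $K^\circ$.

LEMMA A.4. *Let $y_0\in K^\circ$ be singular for $\psi_i$, and let $U$ be a neighborhood of $y_0$. For each $f\in\mathcal F_K$ and $\varepsilon>0$, there is a perturbation $h$ of $\psi_i$, supported in $U$, with $|\hat h-f|\le\varepsilon V$ on $\mathbb R^k$.*

PROOF. We may take $U$ to be an open ball in $K^\circ$. The map $f\mapsto(f,\nabla f)/W$ embeds $\mathcal F_K$ in $C_0(\mathbb R^k)^{k+1}$. Give $\mathcal F_K$ the resulting supremum norm, and let $\mathcal C$ be the cone of transforms of perturbations supported in $U$.

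If $f$ is not in the closure of $\mathcal C$, the Hahn–Banach theorem provides a bounded linear functional $\Lambda$ that is nonnegative on $\mathcal C$ and has $\Lambda(f)<0$. Represent $\Lambda$ by $k+1$ finite signed measures, and set $F(y)=\Lambda(\theta\mapsto e^{\theta'y})$. For $y$ in a compact subset of $K^\circ$, the ratio $e^{\theta'y}/W(\theta)$ decays exponentially in $|\theta|$, uniformly in $y$. Hence $F$ is analytic on $K^\circ$, and
$$
\Lambda(\hat h)=\int Fh\,dy,\qquad \Lambda(f)=\int F\,d\lambda_0+\sum_l\int\partial_lF\,d\lambda_l.
$$
The first identity gives $(1-2\psi_i)F\ge0$ almost everywhere on $U\cap\mathcal E$. So $F$ vanishes on $U$, and therefore on $K^\circ$. The second identity now gives $\Lambda(f)=0$, a contradiction.

Thus $\mathcal C$ is dense in $\mathcal F_K$. In particular it has members of either sign at $\theta=0$. Take $\hat h_n\to f$ with $\hat h_n\in\mathcal C$, and add multiples of these two members, tending to zero, so that $\hat h_n(0)=f(0)$. For large $n$, the required bound follows from convergence of the functions when $|\theta|\ge1$, and from convergence of their gradients when $|\theta|\le1$. □

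PROOF OF THEOREM 4.3. Since $k\ge2$, for each $i$ we can choose $Q_i\in\mathbb R^k$ with
$$
Q_i'\Sigma Q_i=1,\qquad(\Sigma Q_i)_i=0,\qquad(\Sigma Q_i)_l<0\quad(l\ne i).
$$
As $y\to Q_i$ within $\mathcal E$, we have $t_l\to-\infty$ for all $l\ne i$. By Condition 3.4 there is a neighborhood $U_i$ of $Q_i$ such that $\psi=1\{t_i>c_i^*\}e_i$ on $U_i\cap\mathcal E$.

The quadric $(\Sigma y)_i^2=(c_i^*)^2(1-y'\Sigma y)$ passes through $Q_i$ with normal $\Sigma Q_i$. This normal is not parallel to $\Sigma e_i$, so $(\Sigma y)_i$ takes both signs on the quadric arbitrarily near $Q_i$. Where it is positive, $t_i=c_i^*$ and the test changes value. Where it is negative, $t_i=-c_i^*$ and the test is locally constant. By Lemma A.3, $Q_i$ is singular for $\psi_i$.

Fix $A>\max_i|Q_i|$. For $\gamma>0$ put $\eta=2A\sqrt k\,\gamma$, and consider the points $y=(1-\gamma)Q_i+\eta e_j$, $1\le i,j\le k$. For small $\gamma$,
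$$
1-y'\Sigma y\ge2\gamma-\gamma^2-\eta^2\ge\gamma,\qquad(\Sigma y)_i=\eta\rho_{ij}.
$$
Thus, as $\gamma\to0$, we have $y\to Q_i$ within $\mathcal E$ and $t_i=O(\sqrt\gamma)$. Fix $\gamma$ so small that $\psi=0$ in a neighborhood of each of these points.

Let $K$ be the convex hull of the closed balls of radius $A\gamma$ about the $Q_i$. Let $\chi$ be the sum of the indicators of small closed balls about the points $(1-\gamma)Q_i$. Choose them so small that the $i$th lies in the open ball of radius $A\gamma$ about $Q_i$, and that all their translates by the vectors $\eta e_j$ lie in $\mathcal E\cap\{\psi=0\}$. Then $\hat\chi\in\mathcal F_K$, and $\hat\chi(\theta)\ge C\exp\{s_K(\theta)-2A\gamma|\theta|\}$ for some $C>0$.

Define
$$
f_j(\theta)=(e^{\eta\theta_j}-1)\hat\chi(\theta),\qquad G=\sum_jf_j.
$$
On $[0,\infty)^k$ we have $\max_j\theta_j\ge|\theta|/\sqrt k$, and therefore, for some $C'>0$,
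$$
G(\theta)\ge C(1-e^{-2A\gamma|\theta|})e^{s_K(\theta)}\ge C'V(\theta).
$$
Let $0<\varepsilon'<1/k$. By Lemma A.4 there is a perturbation $g_j$ of $\psi_j$, supported in $U_j$, with $|\hat g_j+\hat\chi|\le\varepsilon'G$ on $[0,\infty)^k$. Then $h_j=\chi(\cdot-\eta e_j)+g_j$ is a perturbation of $\psi_j$ with $|\hat h_j-f_j|\le\varepsilon'G$ there. Hence
$$
\sum_{\theta_j>0}\hat h_j\ge(1-k\varepsilon')G,\qquad\Big|\sum_{\theta_j=0}\hat h_j\Big|\le k\varepsilon'G.
$$
Choose $\varepsilon'$ with $k\varepsilon'/(1-k\varepsilon')\le\varepsilon$, and average (A.12) over $N$. Since $G>0$ except at $\theta=0$, this proves (a) and the part of (b) on the expected number of false rejections.

Finally, $h_j$ is positive only where $\psi=0$, and negative only where $\psi=e_j$. So $\psi^*$ can be carried out by occasionally exchanging the action "reject nothing" with an action "reject only $H_j$". Such an exchange has the same effect on the number of false rejections, on the indicator of a false rejection and on the false discovery proportion. This proves the rest of (b). □

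PROOF OF COROLLARY 4.4. The FWE of Procedure 3.1 depends only on the set of true hypotheses. Let $\alpha$ be its value at $\mu=0$. Since $t$ has an everywhere positive density, the FWE is at most some $\alpha'<\alpha$ for all $\mu\ne0$. Use the preceding construction with $\varepsilon<b$, and take $\omega$ so small that the conditional probability of changing the action never exceeds $\alpha-\alpha'$. At $\mu=0$, neither the FWE nor the risk changes. □

**A.3. Proof of Theorem 5.2.**

*Step 1: the procedures near a corner.* Let $I=\{1,2,3\}$ and $J=\{4,\dots,k\}$, so that $|J|\ge2$.

For step-down, let $t^0$ equal $c_k$ on $I$ and $c_{k-3}$ on $J$, and put $\tau=t-t^0$ and $\phi_i=\psi_i$. For step-up, let $t^0$ equal $c_1$ on $I$ and $c_4$ on $J$, and put $\tau=t^0-t$ and $\phi_i=1-\psi_i$. In both cases, near $\tau=0$ and apart from boundaries,
$$
\phi_i=1\{\max_I\tau>0\}\quad(i\in I),\qquad
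\phi_j=1\{\max_I\tau>0,\ \max_J\tau>0\}\quad(j\in J). \tag{A.13}
$$

Suppose first that $\rho_{ik}+t_i^0t_k^0\le0$ for some $i\in I$. Here we use the monotonicity argument of Matthes and Truax (1967), as in Theorem 5.4 of CS. Choose a point near $t^0$ at which $\tau_i=0$, the other two coordinates of $\tau_I$ are negative, $\tau_4>0$ and $t_k<t_k^0$. Near this point $\psi_k=1\{t_i>t_i^0\}$, while $\partial t_i/\partial y_k<0$ by (A.11).

There is therefore a small ball on which $\psi_k=1$ and whose translate by some $\eta e_k$, $\eta>0$, has $\psi_k=0$. If $\chi$ is the indicator of the ball, the perturbation $\chi(\cdot-\eta e_k)-\chi$ has transform $(e^{\eta\theta_k}-1)\hat\chi$. This has the sign of $\theta_k$, so $\psi$ is inadmissible by (A.12).

From now on assume that
$$
\rho_{ik}+t_i^0t_k^0>0\qquad(i\in I). \tag{A.14}
$$

*Step 2: a polytope with singular vertices.* Write $y(\tau)$ for the point with coordinates $\tau$, and $M_\tau$ for the derivative of this map. Since $|J|\ge2$, every vector in $\mathbb R^J$ is the midpoint of two vectors that each have a positive entry. So there is a finite set $\mathcal S\subset\mathbb R^J$ of vectors with a positive entry whose convex hull has 0 in its interior. Let
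$$
\mathcal P_1=\{p:p_I\in\{0,-e_1,-e_2,-e_3\},\ p_J\in\mathcal S\}.
$$
Then $\max_{p\in\mathcal P_1}\zeta'p>0$ unless $\zeta_I\ge0$ and $\zeta_J=0$.

If $\zeta=M_0'\theta$, then (A.11) shows that $\theta$ is a nonzero multiple of $\{\Sigma+t^0(t^0)'\}\zeta$. By (A.14), a nonzero $\zeta$ with $\zeta_I\ge0$ and $\zeta_J=0$ gives $\theta_k\ne0$. By compactness we may thus choose $a>0$ so small that $p_0=(a,a,a,0,\dots,0)'$ satisfies
$$
\theta'M_0p_0<\max_{p\in\mathcal P_1}\theta'M_0p\qquad\text{whenever }|\theta|=1,\ \theta_k=0. \tag{A.15}
$$
Put $\mathcal P=\mathcal P_1\cup\{p_0\}$. Every nonzero linear function is positive somewhere on $\mathcal P$, so the convex hull of $\mathcal P$ has 0 in its interior.

Set $I(p)=\{1,\dots,k\}$ for $p\in\mathcal P_1$, and $I(p_0)=\{k\}$. We claim that for all small $\delta>0$,
$$
y(\delta p)\text{ is singular for }\psi_i\qquad(p\in\mathcal P,\ i\in I(p)). \tag{A.16}
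$$
If $p\in\mathcal P_1$, every $\phi_i$ equals $1\{\max_I\tau>0\}$ near $\delta p$. At least two coordinates of $p_I$ vanish, say the first two. The test changes across $\{\tau_1=0\}$ where $\tau_2,\tau_3<0$, and is constant where $\tau_2>0$. Lemma A.3 applies. Near $\delta p_0$ we have $\phi_k=1\{\max_J\tau>0\}$, and the same argument applies with coordinates 4 and 5.

Now define
$$
y_p=y(\delta p),\qquad v_p=-\delta M_{\delta p}\,p,\qquad K=\operatorname{conv}\{y_p:p\in\mathcal P\}.
$$
As $\delta\to0$, we have $\{y_p-y(0)\}/\delta\to M_0p$ and $\{y_p+v_p-y(0)\}/\delta\to0$. Fix $\delta$ so small that:

- (A.16) holds for it and for all smaller positive values;
- $y(0)$ and all the points $y_p+v_p$ lie in $K^\circ$;
- $\theta'y_{p_0}<s_K(\theta)$ for every unit $\theta$ with $\theta_k=0$.

The last requirement can be met by (A.15). By compactness, it provides $\kappa>0$ such that
$$
\theta'y_{p_0}=s_K(\theta)\quad\Longrightarrow\quad|\theta_k|\ge\kappa|\theta|. \tag{A.17}
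$$

*Step 3: the functions to be approximated.* Put
$$
A_p(\theta)=\int_0^1r^ke^{\theta'(y_p+rv_p)}\,dr,\qquad f_i(\theta)=\theta_i\sum_{p:\,i\in I(p)}A_p(\theta).
$$
Restricting the integral to $r\le1/(1+|\theta|)$ shows that $A_p(\theta)\ge C(1+|\theta|)^{-k-1}e^{\theta'y_p}$ for some $C>0$. Choose $p$ to maximize $\theta'y_p$, and use (A.17) if $p=p_0$. This gives, for some $C'>0$,
$$
\sum_i\ell(\theta_i)f_i(\theta)\ge\min(b,1)\sum_i|f_i(\theta)|\ge C'V(\theta)\qquad(\theta\in\mathbb R^k). \tag{A.18}
$$

It remains to prove the following claim.

*For every $p\in\mathcal P$, $i\in I(p)$ and $\varepsilon>0$, there is a perturbation $h$ of $\psi_i$ with $|\hat h-\theta_iA_p|\le\varepsilon V$ on $\mathbb R^k$.*

Indeed, sum these perturbations over $p$ to obtain $h_i$. For small $\varepsilon$, (A.18) gives $\sum_i\ell(\theta_i)\hat h_i\ge C'V/2$. Inadmissibility then follows from (A.12) and (2.5).

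*Step 4: approximation for large $\theta$.* Fix $p$, $i$ and $\varepsilon$, and write $v=v_p$ and $M=M_{\delta p}$. Choose $\gamma>0$ with $\theta'(y_p+v)\le s_K(\theta)-2\gamma$ for all unit $\theta$. On the compact set
$$
\mathcal N=\{\theta:|\theta|=1,\ \theta'y_p\ge s_K(\theta)-\gamma\}
$$
we then have $\theta'v\le-\gamma$.

Recall that $v=M(-\delta p)$ and $y_p+v\in K^\circ$. We can therefore choose a narrow open convex cone $\Gamma$ about $-p$, and small numbers $r_0,\beta>0$, such that for $\tau\in\Gamma$ with $|\tau|<r_0$:

(i) $y(\delta p+\tau)$ lies in $K$ and within $\gamma/2$ of $y_p$;

(ii) both $\theta'M\tau$ and $\theta'\{y(\delta p+\tau)-y_p\}$ are at most $-\beta|\tau|$, for all $\theta\in\mathcal N$;

(iii) $\psi_i(y(\delta p+\tau))$ depends only on the direction of $\tau$.

Property (iii) holds because (A.13) involves only the signs of the coordinates. Denote the function in (iii), extended along rays to all of $\Gamma$, by $\bar\psi$.

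Let $g$ be bounded and measurable on $\Gamma$, constant along rays, with $(1-2\bar\psi)g\ge0$. Let $h$ be the density of the image of $g(\tau)1\{|\tau|<r_0\}\,d\tau$ under $\tau\mapsto y(\delta p+\tau)$. Then $h$ is a perturbation of $\psi_i$ supported in $K$. Rescale the variables of integration by $n$, and use (ii) and dominated convergence. Uniformly for $\theta\in\mathcal N$, as the real number $n$ tends to infinity,
$$
n^ke^{-n\theta'y_p}\,\hat h(n\theta)\to\int_\Gamma g(\tau)e^{\theta'M\tau}d\tau, \tag{A.19}
$$
$$
n^ke^{-n\theta'y_p}\,n\theta_iA_p(n\theta)\to k!\,\theta_i(-\theta'v)^{-k-1}. \tag{A.20}
$$

We show that the limit in (A.20) can be approximated uniformly on $\mathcal N$ by limits of the form (A.19). If not, the Hahn–Banach theorem gives a finite signed measure $\pi$ on $\mathcal N$ against which every limit in (A.19) has a nonnegative integral, while the limit in (A.20) has a negative integral. The function
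$$
F(x)=\int_{\mathcal N}(-\theta'x)^{-k}\,d\pi(\theta)
$$
is analytic and homogeneous on $M\Gamma$. In polar coordinates, the $\pi$-integral of the limit in (A.19) is $(k-1)!$ times the integral of $g(\tau)F(M\tau)$ over the unit vectors of $\Gamma$. Hence $(1-2\bar\psi(\tau))F(M\tau)\ge0$ almost everywhere on $\Gamma$.

For small $r>0$, the point $\tau=-rp$ of $\Gamma$ corresponds to $y((\delta-r)p)$, which is singular by (A.16). Thus $F=0$ on $M\Gamma$. In particular,
$$
0=\partial_iF(v)=k\int_{\mathcal N}\theta_i(-\theta'v)^{-k-1}d\pi(\theta),
$$
a contradiction.

Choose $g$ so that the two limits differ by at most $\varepsilon$ on $\mathcal N$, and put $E=\theta_iA_p-\hat h$. For unit $\theta\notin\mathcal N$, both $\hat h(n\theta)$ and $A_p(n\theta)$ are $O(e^{n\{s_K(\theta)-\gamma/2\}})$, uniformly in $\theta$. Hence there is $R_0\ge1$ with
$$
|E(\theta)|\le2\varepsilon W(\theta)\qquad(|\theta|\ge R_0). \tag{A.21}
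$$

*Step 5: approximation for all $\theta$.* For $1/2\le\lambda<1$ define
$$
E_\lambda(\theta)=e^{(1-\lambda)\theta'y(0)}E(\lambda\theta).
$$
The measures representing $E$ are supported in $K$. Those representing $E_\lambda$ are therefore supported in $\lambda K+(1-\lambda)y(0)\subset K^\circ$, and so $E_\lambda\in\mathcal F_K$.

For $|\theta|\ge2R_0$, (A.21) gives $|E_\lambda|\le2^{k+1}\varepsilon W$. Also $E_\lambda(0)=E(0)$, and $\nabla E_\lambda\to\nabla E$ uniformly on $\{|\theta|\le2R_0\}$ as $\lambda\uparrow1$. Thus, for $\lambda$ close to 1,
$$
|E-E_\lambda|\le(2^{k+1}+2)\,\varepsilon V\qquad\text{on }\mathbb R^k.
$$
By (A.16), $\psi_i$ has singular points arbitrarily near $y(0)$, and hence in $K^\circ$. Lemma A.4 provides a perturbation $h^*$ of $\psi_i$ with $|\hat h^*-E_\lambda|\le\varepsilon V$. The perturbation $h+h^*$ then satisfies
$$
|\hat h+\hat h^*-\theta_iA_p|\le(2^{k+1}+3)\,\varepsilon V.
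$$
Since $\varepsilon$ was arbitrary, this proves the claim of Step 3, and with it the theorem. □
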